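\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{paralist}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Convex formulations and Markov decision processes]{Exponential lower bounds for hyperbolic and bounded-degree convex formulations via Markov decision processes}
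\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P$ be a rational polytope cut out of the probability simplex by linear equations, subject to a mild nondegeneracy condition, and let $g_P(x)$ be the smallest of the weighted geometric means $x^\lambda$, $\lambda\in P$. We consider conic programs whose cone is convex and is bounded by any finite number of hypersurfaces, each either of degree at most $M$ or hyperbolic of arbitrary degree. We prove that the least number of variables of such a program computing $g_P$ equals the least number of states of a Markov decision process, with denominators at most $M$, whose absorption distributions have convex hull $P$. No variable is saved by allowing an arbitrary constant approximation factor on the whole positive orthant. For the $n\times n$ assignment polytope and fixed $M\ge2$, this number is $\binom{n}{\lceil n/(M+1)\rceil}$ up to a polynomial factor, and the smallest semidefinite program has size $(3/2^{2/3})^n$ up to a polynomial factor. The lower bound on the number of variables also holds for the capacity function of matrix scaling.
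\end{abstract}

\maketitle

\section{Introduction}

Let $P\subset\R^m$ be a rational polytope that consists of probability vectors, and put
\[
g_P(x)\coloneqq\min_{\lambda\in P}x^\lambda \qquad (x\in\R^m_{>0}),
\]
where $x^\lambda=x_1^{\lambda_1}\cdots x_m^{\lambda_m}$. This function is concave and semialgebraic, and in logarithmic coordinates it is the value of a linear program. We ask how many variables a convex program with algebraic constraints needs in order to compute $g_P$, if the number of constraints is not restricted. For polytopes in standard form, and for constraints that are hyperbolic or of bounded degree, we answer this question exactly in terms of absorption probabilities of finite Markov chains.

\subsection{Context and motivation}
Every Markov decision process with terminal costs gives a convex program for a function of the form $g_P$. One takes a variable $z_u$ for each state $u$ and a constraint $z_u\le z^\nu$ for each distribution $\nu$ available at $u$. If all random choices are fair coin tosses, then these are second-order cone constraints. This construction is a part of the correspondence between stochastic games and nonarchimedean semidefinite programs found by Allamigeon, Gaubert, and Skomra \cite{ags_games,ags_hn,ags_trop}. Its expressive power can be studied by combinatorial means. For instance, the optimal bit-size bound of Skomra \cite{skomra} shows that a chain with $k$ transient states, in which every row has denominator at most $M$, only produces exponents $\lambda$ with denominator at most $M^k$.

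It is natural to ask if the limitations of Markov chains are also limitations of convex programs. The known converse statements need additional assumptions. The reduction of semidefinite programs to games in \cite{ags_games,ags_trop} requires generic data, whereas a good extended formulation may well rely on cancellations. For a single geometric mean with denominator $Q$, Wang \cite{wang} proves that $\lceil\log_2Q\rceil$ cones are needed in the so-called simple second-order cone representations, which correspond to the mediated sets of Reznick \cite{reznick}. For general second-order cone representations, the bound of \cite{wang} is $m/2$.

Our second motivation is the search for lower bounds on extended formulations. Superpolynomial bounds on the size of semidefinite lifts are known for polytopes from combinatorial optimization, see \cite{lrs} and the recent work \cite{bounded_independence}. These bounds concern the size of the constraints, since a polytope needs no auxiliary variables if constraints are free. Less is known beyond semidefinite programming. Hyperbolic programming is strictly more expressive \cite{openai}, and the lower bounds based on chains of faces \cite{averkov,saunderson}, which do apply to it, are at most linear in the dimension of the represented set.

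Our main example is the polytope $B_n$ of nonnegative $n\times n$ matrices whose rows and columns all sum to $1/n$. It gives the multiplicative assignment function and the capacity function of matrix scaling,
\begin{equation}\label{eq:assignment}
g_{B_n}(x)=\min_{\pi}\Bigl(\prod_{i=1}^nx_{i\pi(i)}\Bigr)^{1/n},\qquad
\capa_{B_n}(x)=\inf_{\substack{a,b\in\R^n_{>0}\\ \prod a_i\prod b_j=1}}\ \sum_{i,j}x_{ij}a_ib_j\,,
\end{equation}
where $\pi$ runs over permutations. Both are values of small geometric programs and can be represented with $O(n^2)$ exponential cones. The hypograph of $\capa_{B_n}$ is one of the cones of AM/GM certificates from which the SAGE cones of \cite{sage} are built. Such cones have finite second-order cone lifts \cite{averkov,magron_wang}. Moreover, $g_{B_n}(x)$ is the maximum of $(\prod a_i\prod b_j)^{1/n}$ over positive $a,b$ with $a_ib_j\le x_{ij}$, so it is the value of a nonconvex quadratic program with $O(n)$ variables. Hence, bounds that use only the algebraic degree, such as the one of \cite{fawzi_safey}, cannot show that this function is hard. We prove that it becomes exponentially hard when convexity and bounded degree are required together.

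\subsection{Main results}
We write $[m]=\{1,\dots,m\}$, we denote by $\Delta\subset\R^m$ the set of probability vectors and by $e_i$ the unit vectors, and we fix an integer $M\ge2$. The \emph{denominator} of a rational vector is the lowest common denominator of its entries.

Let $P\subset\Delta$ be a nonempty rational polytope with linear span $L$. We call $P$ \emph{standard} if $P=\Delta\cap L$, no coordinate vanishes identically on $P$, and $L$ contains none of the vectors $e_i$ and $e_i-e_j$, $i\ne j$. For example, $B_n$ is standard for $n\ge2$. Along with $g_P$ we consider
\[
G_P(x)\coloneqq\max_{\lambda\in P}x^\lambda\,,\qquad \capa_P(x)\coloneqq\inf_{\alpha\in L^\perp}\sum_{i=1}^m x_i\ee^{\alpha_i}\,.
\]
Linear programming duality gives
\begin{equation}\label{eq:duality}
g_P(x)=\max_{\alpha\in L^\perp}\min_i x_i\ee^{-\alpha_i}\,,\qquad G_P(x)=\min_{\alpha\in L^\perp}\max_i x_i\ee^{\alpha_i}\,,
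\end{equation}
and in particular $G_P\le\capa_P\le mG_P$.

A homogeneous real polynomial $h$ is \emph{hyperbolic} with respect to a point $y$ if $h(y)\ne0$ and $\theta\mapsto h(u+\theta y)$ has only real roots for every real vector $u$.

\begin{definition}\label{def:type}
Let $K$ be a closed convex cone, regarded as a subset of its linear span. We say that $K$ is of \emph{type $M$} if its boundary is covered by the zero sets of finitely many nonzero homogeneous polynomials $h_j$, each of which has degree at most $M$ or is hyperbolic with respect to all points of $\interior K$. If a single hyperbolic polynomial of degree $d$ suffices, then $K$ is \emph{hyperbolic of degree $d$}.

A \emph{formulation} consists of such a cone and of linear forms $\ell_0,\dots,\ell_m$. Its \emph{dimension} is $\dim K$ and it \emph{computes} the function
\[
f(x)\coloneqq\sup\{\ell_0(z)\colon z\in K,\ \ell_i(z)\le x_i\text{ for all }i\in[m]\}\,.
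\]
It \emph{approximates} a function $F$ if there are constants $c_1,c_2>0$ such that $c_1F\le f\le c_2F$ on $\R^m_{>0}$.
\end{definition}

No bound is imposed on the number of polynomials, on their real coefficients, or on the ratio $c_2/c_1$. Every closed convex cone defined by a Boolean combination of homogeneous inequalities of degree at most $M$ is of type $M$, even if the individual inequalities are not convex. A formulation is \emph{semidefinite of size $d$} if $K=\{z\colon A(z)\succeq0\}$ for a linear map $A$ into symmetric $d\times d$ matrices. It is then hyperbolic of degree at most $d$, as one sees by restricting $A$ to the range of $A(y)$ for some $y\in\interior K$ and taking the determinant. Thus, all linear, second-order cone, semidefinite, and hyperbolic formulations are of type $2$. Nonhomogeneous programs are treated in Remark~\ref{rem:affine}.

\begin{definition}\label{def:process}
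An \emph{$M$-process} has a finite set of states $V$, which contains distinct states $0,1,\dots,m$. Every state has a finite, possibly empty, set of \emph{actions}, which are probability distributions on $V$ with denominator at most $M$. A \emph{policy} consists of a set $U\subset V$ containing $0$, a set $S\subset U\cap[m]$ of stopping states, and one action supported on $U$ for each state of $U\setminus S$. We require that all states of $U\setminus S$ be transient in the resulting Markov chain on $U$, in which the states of $S$ are absorbing. The \emph{outcome} of the policy is the vector $\lambda\in\Delta$ of absorption probabilities from $0$. The process \emph{realizes} the convex hull of all outcomes. We denote by $\mu_M(P)$ the least number of states of an $M$-process that realizes $P$.
\end{definition}

The number $\mu_M(P)$ is finite, because every rational distribution is generated by a finite chain with fair coin tosses \cite{knuth_yao}. Our main result states that no formulation of type $M$ does better than a Markov decision process.

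\begin{theorem}\label{thm:main}
Let $P$ be a standard polytope. Then:
\begin{enumerate}[i)]
\item $g_P$ is computed by a formulation of type $M$ and dimension at most $\mu_M(P)$;
\item every formulation of type $M$ that approximates $g_P$, $G_P$, or $\capa_P$ has dimension at least $\mu_M(P)$.
\end{enumerate}
\end{theorem}

The same number governs the size of the constraints.

\begin{theorem}\label{thm:size}
Let $P$ be a standard polytope. Then $g_P$ is computed by a semidefinite formulation of size $\mu_2(P)$, and every hyperbolic formulation that approximates $g_P$ has degree at least $\mu_2(P)-1$.
\end{theorem}

These theorems turn lower bounds for Markov chains into lower bounds for convex programs. As a first example, the bit-size bound of \cite{skomra} extends the bound of \cite{wang} to all formulations of type $M$.

\begin{corollary}\label{cor:mean}
Let $m\ge2$ and let $p\in\Delta$ be a positive rational vector with denominator $Q$. Every formulation of type $M$ that approximates $x\mapsto x^p$ has dimension at least $m+\log_MQ$.
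\end{corollary}

For the assignment polytope, the number of states is exponential although all denominators are small.

\begin{theorem}\label{thm:assignment}
Let $n\ge2$ and $k=\lceil n/(M+1)\rceil$. Then $\mu_M(B_n)\ge\binom nk$. If $n>M$, then $\mu_M(B_n)\le n^{M+O(1)}\binom nk$.
\end{theorem}

\begin{corollary}\label{cor:assignment}
Every formulation of type $M$ that approximates one of the two functions in \eqref{eq:assignment} has dimension at least $\binom{n}{\lceil n/(M+1)\rceil}$. The least size of a semidefinite formulation and the least degree of a hyperbolic formulation of $g_{B_n}$, exact or approximate, are $(3/2^{2/3})^n$ up to factors polynomial in $n$.
\end{corollary}

The first bound is superpolynomial whenever $M=o(n)$. Some restriction on the degree is necessary, since $\mu_n(B_n)=n^2+1$. On sparse graphs, the bound becomes exponential in the number of arguments of the function. For a $D$-regular bipartite graph $H$ with $n$ vertices on each side, let $B_H\subset\R^{Dn}$ consist of the points of $B_n$ that are supported on the edges of $H$.

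\begin{theorem}\label{thm:sparse}
For every $M$ there is $D_0$ with the following property. If $D\ge D_0$ and the second singular value of the biadjacency matrix of $H$ is at most $D/(4M+4)$, then $B_H$ is standard and $\mu_M(B_H)\ge\exp\bigl(n/(2M+2)\bigr)$.
\end{theorem}

Ramanujan graphs \cite{lps} of a large fixed degree satisfy this assumption. For fixed $M$, we thus obtain explicit functions of $m$ arguments that are represented by $m$ exponential cones, while all their approximate formulations of type $M$ need $2^{\Omega(m)}$ variables.

Two restrictions should be kept in mind. First, approximation is required on the whole orthant. On a bounded range one can use small semidefinite approximations of the logarithm \cite{fsp}. Second, we make no claim about polytopes that are not sections of the simplex.

The main step of the proof is Proposition~\ref{pr:deformation}, which shows that the growth rates of a curve in $K$ can be perturbed in subharmonic directions without leaving $K$. It is related to the method of Bodirsky, Kummer, and Thom \cite{bkt}, who deform nonarchimedean points of spectrahedra by completely positive maps in order to prove that certain cones have no semidefinite lift. It is also related to the description of tropicalized moment and pseudomoment cones by convex and midpoint convex functions in \cite{brsvy}. Both works rely on positive semidefinite matrices. We argue instead on the edges of the Newton polytopes of the $h_j$; for stable polynomials, restrictions on such edges are classical, see \cite{branden}. The counting step in Theorem~\ref{thm:assignment} follows the approach of Jerrum and Snir \cite{jerrum_snir} to monotone circuits, and the upper bound is a variant of dynamic programming over subsets.

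\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects what we need about semialgebraic curves and Markov decision processes. Section~\ref{sec:cones} studies curves in cones of type $M$. Theorems~\ref{thm:main} and~\ref{thm:size} are proved in Section~\ref{sec:main}, and the bounds for assignments in Section~\ref{sec:assignment}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Semialgebraic curves}
A cone $K$ of type $M$ is semialgebraic, as it is the closure of a union of connected components of $\{\prod_jh_j\ne0\}$. A \emph{curve} in $K$ is a semialgebraic map $\tau\mapsto s(\tau)\in K$ defined for large $\tau$. All statements about curves are meant for sufficiently large $\tau$. Curves in $K$ can be added, multiplied by $\tau^c$ for $c\in\Q$, and reparametrized by $\tau\mapsto\tau^c$ for $c\in\Q_{>0}$.

We use two standard facts \cite{bpr,vdd}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\tau$ has a convergent Puiseux expansion at infinity, with exponents in $\frac1q\Z$ for some $q$. If such a function is not eventually zero, then its \emph{degree} is the leading exponent of this expansion, and we put $\deg0=-\infty$. Degrees of vectors are taken coordinatewise, and for $\psi\in\Q^N$ we write $\tau^\psi=(\tau^{\psi_1},\dots,\tau^{\psi_N})$.

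We say that a curve $s$ in $K$ is \emph{free} if $\ell(s)\ne0$ for every nonzero linear form $\ell$ on the span of $K$. In this case, we put $\Omega(s)\coloneqq\{\deg\ell(s)\colon\ell\ne0\}\subset\Q$.

\begin{lemma}\label{le:basis}
If $s$ is free, then $|\Omega(s)|=\dim K$ and there are linear coordinates $(z_u)_{u\in\Omega(s)}$ such that $z_u(s)=\tau^u(1+o(1))$ for all $u$.
\end{lemma}
\begin{proof}
For each $u\in\Omega(s)$ choose a form $z_u$ with $z_u(s)=\tau^u(1+o(1))$. These forms are linearly independent, so $\Omega(s)$ is finite. If $\deg\ell(s)=u$, then subtracting a suitable multiple of $z_u$ from $\ell$ lowers the degree. By induction, the $z_u$ span all forms.
\end{proof}

\subsection{Markov chains and decision processes}
We use the following bit-size bound.

\begin{theorem}[{\cite[Theorem~1.3]{skomra}}]\label{thm:skomra}
In a finite Markov chain with rational transition matrix, the absorption probabilities have a common denominator that does not exceed the product of the denominators of the rows of the transient states.
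\end{theorem}

For a distribution $\nu$ and a function $\varphi$ on the same set, we write $\nu\varphi=\sum_v\nu(v)\varphi(v)$. Every policy can be restricted to the states that it reaches from $0$. We call a process \emph{trim} if each state and each action occurs in such a restricted policy. If a process realizes a standard polytope, then deleting all other states and actions makes it trim and does not change the outcomes. No state of $[m]$ is deleted, because no coordinate vanishes on the polytope.

\begin{lemma}\label{le:harmonic}
Suppose that a trim process realizes a standard polytope $P$, and let $\alpha\in L^\perp$. Then there is $\varphi_\alpha\colon V\to\R$ such that $\varphi_\alpha(0)=0$, $\varphi_\alpha(i)=\alpha_i$ for $i\in[m]$, and $\varphi_\alpha(u)=\nu\varphi_\alpha$ for every state $u$ and every action $\nu$ of $u$.
\end{lemma}
\begin{proof}
Consider the inequalities $\varphi(i)\le\alpha_i$ for $i\in[m]$ and $\varphi(u)\le\nu\varphi$ for all actions. Their solution set is nonempty, closed, and stable under pointwise maximum. It is bounded from above by $\max_i\alpha_i$, since every state occurs in a policy. Hence, it has a greatest element $\varphi$.

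Let $S=\{i\colon\varphi(i)=\alpha_i\}$ and call an action tight if its inequality is an equality. Let $Z$ be the set of states from which $S$ cannot be reached with positive probability by tight actions. The tight actions of states in $Z$ are supported on $Z$, so increasing $\varphi$ slightly on $Z$ gives another solution. Thus $Z=\emptyset$. At each state outside $S$, choose a tight action that has a positive probability of moving closer to $S$. This is a policy, and its outcome $\lambda\in P$ satisfies $\varphi(0)=\ip\alpha\lambda=0$.

Now take any policy, with actions $\nu_u$ and outcome $\lambda'$, and let $\zeta_u$ be the expected number of visits to a transient state $u$. Then
\[
0=\ip\alpha{\lambda'}-\varphi(0)=\sum_u\zeta_u\bigl(\nu_u\varphi-\varphi(u)\bigr)+\sum_i\lambda'_i\bigl(\alpha_i-\varphi(i)\bigr)\,.
\]
All terms are nonnegative, and every inequality of the system has a positive coefficient for some policy. Therefore, all of them are equalities.
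\end{proof}

Let $W\subset\Omega\subset\Q$ be finite sets. A \emph{$W$-spread} at $u\in\Omega$ is a probability distribution on $W\setminus\{u\}$ with mean $u$ and denominator at most $M$. A function $\varphi\colon\Omega\to\R$ is \emph{$W$-subharmonic} if $\varphi(u)\le\nu\varphi$ for every $u\in\Omega$ and every $W$-spread $\nu$ at $u$.

\begin{lemma}\label{le:reach}
Let $0\in\Omega$ and $A\subset\Omega$. Suppose that every $W$-subharmonic function that vanishes on $A$ satisfies $\varphi(0)\le0$. Then there is a set $U$ with $A\cup\{0\}\subset U\subset\Omega$ such that every point of $U\setminus A$ has a $W$-spread supported on $U$.
\end{lemma}
\begin{proof}
Starting from $\Omega$, repeatedly remove a point outside $A$ that has no $W$-spread supported on the current set. Let $u_1,u_2,\dots$ be the removed points and let $U$ be the final set. Put $\varphi(u_r)=M^{-r}$, and $\varphi=0$ on $U$. Every $W$-spread $\nu$ at $u_r$ gives probability at least $1/M$ to a point removed earlier, so $\nu\varphi\ge M^{-r}$. Since $\varphi\ge0$, it follows that $\varphi$ is $W$-subharmonic. Hence $\varphi(0)\le0$, which means that $0\in U$.
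\end{proof}

\section{Proofs of the main theorems}

\subsection{Curves in cones of type \texorpdfstring{$M$}{M}}\label{sec:cones}
Let $K$ be a cone of type $M$, with polynomials $h_j$ as in Definition~\ref{def:type}. Fix linear coordinates that identify its span with $\R^N$. Let $T\subset\Q^N$ be the set of degrees of the curves in $K$ that have positive coordinates. Since $K$ is closed under addition, $T$ is closed under coordinatewise maximum.

Consider the finite arrangement of the hyperplanes $\{\psi\colon\ip{\gamma-\gamma'}\psi=0\}$, where $z^\gamma$ and $z^{\gamma'}$ are distinct monomials of the same $h_j$. Its \emph{chambers} are the components of its complement. On a chamber, each $h_j$ has a unique \emph{leading monomial}, namely the one that maximizes $\ip\gamma\psi$. We call a chamber \emph{inner} if it meets $T$.

\begin{lemma}\label{le:chamber}
Let $C$ be an inner chamber and let $C'$ be a chamber, possibly equal to $C$, on which every $h_j$ has the same leading monomial as on $C$. Then every semialgebraic curve in $\R^N_{>0}$ whose degree belongs to $C'$ lies in $\interior K$. In particular, $C'\cap\Q^N\subset T$.
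\end{lemma}
\begin{proof}
Let $s$ be a positive curve in $K$ with $\deg s\in C$, and let $s'$ be a positive curve with $\deg s'\in C'$. Join $s(\tau)$ to $s'(\tau)$ by the path with coordinates $s_i(\tau)^{1-\theta}s'_i(\tau)^\theta$, $\theta\in[0,1]$. On this path, the ratio of any other monomial of $h_j$ to the leading one tends to $0$ as $\tau\to\infty$, uniformly in $\theta$. Hence, for large $\tau$ no $h_j$ vanishes on the path. The path starts in $K$ and avoids its boundary, so it lies in $\interior K$.
\end{proof}

The next lemma shows that the walls that bound $T$ look like the transitions of a Markov chain.

\begin{lemma}\label{le:wall}
Let $\psi\in\Q^N$ lie on exactly one hyperplane of the arrangement. Let $C,C'$ be the two adjacent chambers, and suppose that $C$ is inner. Let $v\in\Z^N$ be the primitive normal vector of the hyperplane that is positive on $C$, and let $b$ be the sum of its positive entries.
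\begin{enumerate}[i)]
\item Suppose that a hyperbolic $h_j$ has different leading monomials on $C$ and $C'$. Then $b\le2$, the vector $v$ has exactly one negative entry, and every $z_i$ with $v_i>0$ divides the leading monomial of $h_j$ on $C$.
\item Suppose that $C'$ is not inner. Then $b\le M$ and $v$ has exactly one negative entry.
\end{enumerate}
\end{lemma}
\begin{proof}
By homogeneity, the entries of $v$ sum to zero. For each $j$, let $z^{\gamma_j}$ be the leading monomial of $h_j$ on $C$. The terms of $h_j$ that maximize $\ip\gamma\psi$ form a polynomial
\[
\bar h_j(z)=z^{\gamma_j}q_j(z^{-v})\,,
\]
where $q_j$ is a univariate polynomial with $q_j(0)\ne0$. If the leading monomial of $h_j$ changes between $C$ and $C'$, then $q_j$ is not constant. In this case $\gamma_j-rv\ge0$ for some $r\ge1$, so that
\begin{equation}\label{eq:edge}
(\gamma_j)_i\ge v_i\ \text{ whenever }v_i>0\,,\qquad\text{and}\qquad b\le\deg h_j\,.
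\end{equation}

$i)$ Choose $\rho>0$ such that none of the polynomials $q_{j'}$ vanishes on $[0,\rho]$, and let $y\in\R^N_{>0}$ satisfy $y^{-v}<\rho$. We claim that $\tau^\psi y\in\interior K$ for large $\tau$, where products of vectors are taken coordinatewise. Fix a small rational $\varepsilon>0$ and consider the path $z=\tau^\psi y\,\sigma^v$, $\sigma\in[1,\tau^\varepsilon]$. Along it we have $0<z^{-v}<\rho$ and, uniformly as $\tau\to\infty$,
\[
h_{j'}(z)=z^{\gamma_{j'}}\bigl(q_{j'}(z^{-v})+o(1)\bigr)\quad\text{for all }j'.
\]
So the path avoids the boundary of $K$. Its endpoint has degree $\psi+\varepsilon v\in C$ and lies in $\interior K$ by Lemma~\ref{le:chamber}. This proves the claim.

It follows that, for every $u\in\R^N$ and large $\tau$, the polynomial
\[
\theta\mapsto\tau^{-\ip{\gamma_j}\psi}h_j\bigl(\tau^\psi(u+\theta y)\bigr)
\]
has only real roots. It converges to $\bar h_j(u+\theta y)$, which has the same degree in $\theta$ because $\bar h_j(y)\ne0$. Hence the limit has only real roots as well, and
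\begin{equation}\label{eq:tube}
\bar h_j(u+\ii y)\ne0\quad\text{for all }u\in\R^N\text{ and all }y\in\R^N_{>0}\text{ with }y^{-v}<\rho\,.
\end{equation}
Let $\zeta\ne0$ be a complex root of $q_j$. For angles $\theta_l\in(0,\pi)$, the point with coordinates $z_l=y_l(\cot\theta_l+\ii)$ satisfies
\[
z^{-v}=y^{-v}\prod_l(\sin\theta_l)^{v_l}\exp\Bigl(-\ii\sum_lv_l\theta_l\Bigr)\,.
\]
Take $k$ with $v_k<0$, and suppose that $\sum_{l\ne k}|v_l|\ge3$. When the angles $\theta_l$, $l\ne k$, vary in $[\pi/6,5\pi/6]$, the sum $\sum_{l\ne k}v_l\theta_l$ covers an interval of length at least $2\pi$. Thus, for any $\theta_k$ we can choose these angles so that $z^{-v}$ has the same argument as $\zeta$. If $\theta_k$ is small, then $\prod_l(\sin\theta_l)^{v_l}>|\zeta|/\rho$, so we can also choose $y$ with $y^{-v}<\rho$ and $z^{-v}=\zeta$. This contradicts \eqref{eq:tube}. Therefore $2b-|v_k|=\sum_{l\ne k}|v_l|\le2$. As $1\le|v_k|\le b$, we get $|v_k|=b\le2$, so $v_k$ is the only negative entry. The last assertion is contained in \eqref{eq:edge}.

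$ii)$ By Lemma~\ref{le:chamber}, some $h_j$ changes its leading monomial. If $\deg h_j\le M$, then $b\le M$ by \eqref{eq:edge}. Otherwise $h_j$ is hyperbolic and $b\le2$ by $i)$. Take $i$ with $v_i>0$, and suppose that $v_k,v_l<0$ for some $k\ne l$. For small rational $\varepsilon>0$, the points
\[
\psi+\varepsilon\Bigl(\frac{3e_i}{v_i}+\frac{2e_k}{|v_k|}\Bigr)\quad\text{and}\quad\psi+\varepsilon\Bigl(\frac{3e_i}{v_i}+\frac{2e_l}{|v_l|}\Bigr)
\]
have scalar product $\varepsilon$ with $v$, so they belong to $C\cap\Q^N\subset T$. Their maximum has scalar product $-\varepsilon$ with $v$, so it belongs to $C'\cap T$. This is a contradiction.
\end{proof}

\begin{proposition}\label{pr:deformation}
Let $s$ be a free curve in a cone $K$ of type $M$, and let $\Omega=\Omega(s)$. There is a set $W\subset\Omega$ such that every $W$-subharmonic function is a limit of functions $\varphi\colon\Omega\to\Q$ with the following property. For all small rational $\delta>0$ there is a curve $s^\delta$ in $K$ such that, for every nonzero linear form $\ell$, the function $\ell(s^\delta)$ has the same sign as $\ell(s)$ and
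\[
\deg\ell(s^\delta)=u+\delta\varphi(u)\,,\quad\text{where }u=\deg\ell(s)\,.
\]
If $K$ is hyperbolic of degree $d$, then we can take $|W|\le d$.
\end{proposition}
\begin{proof}
We use the coordinates of Lemma~\ref{le:basis}, so that vectors are functions on $\Omega$ and $w\coloneqq\deg s$ is the function $u\mapsto u$. Let $\mathcal H$ be the set of hyperplanes of the arrangement that contain $w$. We call a function \emph{generic} if it is rational and lies on no hyperplane of $\mathcal H$. If $\varphi$ is generic, then the points $w+\delta\varphi$ lie in one chamber $C(\varphi)$ for all small $\delta>0$.

Choose a generic $\varphi_0$ so close to $u\mapsto u^2$ that it is strictly convex on $\Omega$. Write $\varphi_0(u)=\max_k(a_k+b_ku)$ on $\Omega$, with finitely many rational $a_k,b_k$. For small rational $\delta>0$, the curve
\[
\sum_k\tau^{\delta a_k}s(\tau^{1+\delta b_k})
\]
lies in $K$, has positive coordinates, and has degree $w+\delta\varphi_0$. Hence $C(\varphi_0)$ is inner. In the general case we put $W=\Omega$. If $K$ is hyperbolic of degree $d$, with polynomial $h$, then we let $W$ be the set of variables of the leading monomial of $h$ on $C(\varphi_0)$.

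Let $\Phi$ be the open convex set of functions such that $\varphi(u)<\nu\varphi$ for all $u$ and all $W$-spreads $\nu$ at $u$. It contains $\varphi_0$, so its closure contains all $W$-subharmonic functions. Let $\varphi\in\Phi$ be generic and such that no point of the segment $[\varphi_0,\varphi]$ lies on two hyperplanes of $\mathcal H$. This excludes finitely many proper subspaces, so such functions $\varphi$ are dense in $\Phi$. We claim that $C(\varphi)$ is inner.

For small rational $\delta>0$, the segment $w+\delta[\varphi_0,\varphi]$ meets only hyperplanes from $\mathcal H$. It crosses them one at a time and at rational points. Suppose that $C(\varphi)$ is not inner. In the general case, consider the first crossing into a chamber that is not inner. In the hyperbolic case, consider the first crossing at which the leading monomial of $h$ changes. By Lemma~\ref{le:chamber}, such a crossing exists and the chamber before it is inner. In both cases, Lemma~\ref{le:wall} shows that the normal vector is $v=b(\nu-e_u)$, where $\nu$ is a probability distribution on $W\setminus\{u\}$ with denominator at most $M$. Since $\ip vw=0$, the distribution $\nu$ is a $W$-spread at $u$. If the crossing point is $w+\delta\varphi'$, then $\ip v{\varphi'}=0$, that is, $\varphi'(u)=\nu\varphi'$. This contradicts $\varphi'\in[\varphi_0,\varphi]\subset\Phi$ and proves the claim.

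By Lemma~\ref{le:chamber}, the curve $s^\delta\coloneqq\tau^{w+\delta\varphi}$ lies in $K$. For small $\delta$, the map $u\mapsto u+\delta\varphi(u)$ is increasing on $\Omega$. Hence, on both $s$ and $s^\delta$, a form $\ell=\sum_uc_uz_u$ is dominated by the term with the largest $u$ such that $c_u\ne0$. This gives the stated signs and degrees.
\end{proof}

\subsection{Formulations and processes}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$i)$ Take a trim $M$-process with $\mu_M(P)$ states that realizes $P$. Let
\begin{equation}\label{eq:cone}
K\coloneqq\{z\in\R^V_{\ge0}\colon z_u\le z^\nu\text{ for every state $u$ and every action $\nu$ of $u$}\}
\end{equation}
and $\ell_i(z)=z_i$ for $0\le i\le m$. This is a closed convex cone. Within its span, it is defined by homogeneous inequalities of degree at most $M$, and those that vanish identically can be omitted. Hence it is of type $M$.

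Let $z\in K$ satisfy $z_0>0$ and $z_i\le x_i$ for $i\in[m]$. Under any policy started at $0$, the logarithm of the coordinate of $z$ at the current state is a finite submartingale. Thus $z_0\le x^\lambda$ for every outcome $\lambda$, and so $z_0\le g_P(x)$. Conversely, \eqref{eq:duality} gives $\alpha\in L^\perp$ such that $g_P(x)\ee^{\alpha_i}\le x_i$ for all $i$. By Lemma~\ref{le:harmonic}, the point $z_u=g_P(x)\exp\varphi_\alpha(u)$ is feasible and has $z_0=g_P(x)$.

$ii)$ Since $G_P\le\capa_P\le mG_P$, we may suppose that a formulation of dimension $N$ approximates $F\in\{g_P,G_P\}$, with constants $c_1,c_2$. We write $S_\lambda$ for the support of $\lambda$. If $\lambda$ is a vertex of $P$, then it is the only point of $P$ supported on $S_\lambda$. Indeed, for any such point $\lambda'$ and small $\varepsilon>0$ we have $\lambda\pm\varepsilon(\lambda-\lambda')\in\Delta\cap L=P$.

\emph{Step 1: choice of a direction.} Choose $\alpha\in L^\perp\cap\Z^m$ with distinct nonzero entries and such that
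\begin{equation}\label{eq:rounding}
\ip\alpha\lambda\ne0\quad\text{for every $\lambda\in\Delta\setminus P$ with denominator at most $M^N$.}
\end{equation}
This is possible because $P$ is standard, so that each of these finitely many conditions excludes a proper subspace of the rational space $L^\perp$.

For a vertex $\lambda$, put $x^{(\lambda)}=\tau^\alpha$ if $F=g_P$. If $F=G_P$, then let $x^{(\lambda)}$ be obtained from $\tau^\alpha$ by dividing the coordinates outside $S_\lambda$ by $\tau$. In both cases $F(x^{(\lambda)})=1$. By semialgebraic selection, there is a curve $s_\lambda$ in $K$ such that
\[
c_1/2\le\ell_0(s_\lambda)\le c_2\quad\text{and}\quad\ell_i(s_\lambda)\le x^{(\lambda)}_i\ \text{ for }i\in[m]\,.
\]
If $F=g_P$, then we take the same curve for all $\lambda$.

\emph{Step 2: a common set of states.} Let $t_1,\dots,t_R$ be the list consisting of the curves $s_\lambda$ and the curves $\tau^{-\beta}y_1,\dots,\tau^{-\beta}y_N$, where $y_1,\dots,y_N\in K$ are linearly independent and $\beta>\max_i|\alpha_i|$ is an integer. Then $\ell_0(t_r)$ is bounded and $\ell_i(t_r)\le\tau^{\alpha_i}$ for all $r$ and all $i\in[m]$. We replace $\tau$ by a positive integer power of $\tau$, and $\alpha$ by the corresponding multiple, so that only integer exponents occur in the expansions of the $t_r$.

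For $\ell\ne0$, let $\omega(\ell)\coloneqq\max_r\deg\ell(t_r)\in\Z$, and let $V\subset\Z$ be the set of values of $\omega$. The sublevel sets of $\omega$, with the zero form added, are a chain of subspaces, so $|V|\le N$. Put $\eta=1/(2MR)$ and
\[
\tilde s_\lambda\coloneqq s_\lambda+\sum_{r=1}^R\tau^{-r\eta}t_r\,.
\]
This is a curve in $K$. When a form $\ell\ne0$ is applied to this sum, the nonzero summands have degrees with distinct fractional parts. Hence $\tilde s_\lambda$ is free and
\begin{equation}\label{eq:ceiling}
\omega(\ell)-1/M<\deg\ell(\tilde s_\lambda)\le\omega(\ell)\,.
\end{equation}
Thus, rounding up maps $\Omega_\lambda\coloneqq\Omega(\tilde s_\lambda)$ into $V$ and moves every point by less than $1/M$. Note also that $\ell_0(\tilde s_\lambda)$ is positive and has degree $0$.

\emph{Step 3: an inequality for subharmonic functions.} Fix a vertex $\lambda$ and apply Proposition~\ref{pr:deformation} to $\tilde s_\lambda$. Let $W_\lambda$ be the resulting set, and let $\varphi$ and $s^\delta$ be as in that proposition. For a curve $s$ in $K$, define $\xi(s)\in\Q^m$ by
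\[
\xi_i(s)\coloneqq\deg\max\{\ell_i(s),\tau^{\alpha_i-1}\}\,.
\]
We have $\xi(\tilde s_\lambda)\le\alpha$, and $\xi(s^\delta)\to\xi(\tilde s_\lambda)$ as $\delta\to0$. We claim that
\begin{equation}\label{eq:local}
\deg\ell_0(s)\le\ip\lambda{\xi(s)}
\end{equation}
holds for $s=\tilde s_\lambda$ and for $s=s^\delta$ with $\delta$ small. Apply the inequality $f\le c_2F$ at the point with coordinates $\max\{\ell_i(s),\tau^{\alpha_i-1}\}$. If $F=g_P$, then this gives \eqref{eq:local} directly. If $F=G_P$, then it gives $\deg\ell_0(s)\le\ip{\lambda'}{\xi(s)}$ for some vertex $\lambda'$. In this case $\xi_i(\tilde s_\lambda)<\alpha_i$ for $i\notin S_\lambda$, and hence $\ip{\lambda'}{\xi(\tilde s_\lambda)}<0$ for every vertex $\lambda'\ne\lambda$. Since $\deg\ell_0(\tilde s_\lambda)=0$ and $\deg\ell_0(s^\delta)\to0$, we must have $\lambda'=\lambda$, which proves the claim.

For $s=\tilde s_\lambda$, the inequality \eqref{eq:local} forces $\xi_i(\tilde s_\lambda)=\alpha_i$ for $i\in S_\lambda$. For these $i$, the function $\ell_i(\tilde s_\lambda)$ is therefore positive and has degree $\alpha_i$. In particular, $A_\lambda\coloneqq\{\alpha_i\colon i\in S_\lambda\}\subset\Omega_\lambda$. For $s=s^\delta$, the inequality \eqref{eq:local} now becomes
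\[
\varphi(0)\le\sum_{i\in S_\lambda}\lambda_i\varphi(\alpha_i)\,.
\]
By taking limits, this holds for every $W_\lambda$-subharmonic function. Lemma~\ref{le:reach} gives a set $U_\lambda$, with $A_\lambda\cup\{0\}\subset U_\lambda\subset\Omega_\lambda$, such that every point of $U_\lambda\setminus A_\lambda$ has a $W_\lambda$-spread supported on $U_\lambda$.

\emph{Step 4: the process.} By Step 3, the set $V$ contains $0$ and all the $\alpha_i$. We identify $\alpha_i$ with the state $i$. As the actions of $u\in V$ we take all distributions on $V$ that have mean $u$ and denominator at most $M$. Under any policy the chain is a martingale, so its outcome $\lambda'$ satisfies $\ip\alpha{\lambda'}=0$. By Theorem~\ref{thm:skomra}, the denominator of $\lambda'$ is at most $M^N$. Hence $\lambda'\in P$ by \eqref{eq:rounding}.

It remains to show that every vertex $\lambda$ is an outcome. Let $U=\{\lceil u\rceil\colon u\in U_\lambda\}\subset V$, and take $A_\lambda$ as the set of stopping states. Given $\bar u\in U\setminus A_\lambda$, let $u$ be the largest point of $U_\lambda$ with $\lceil u\rceil=\bar u$. Then $u\notin A_\lambda$, because $A_\lambda\subset\Z$. Let $\nu$ be a $W_\lambda$-spread at $u$ supported on $U_\lambda$, and let $\bar\nu$ be its image under rounding up. The mean of $\bar\nu$ has denominator at most $M$ and, by \eqref{eq:ceiling}, it differs from the integer $\bar u$ by less than $1/M$. So it equals $\bar u$, and $\bar\nu$ is an action of $\bar u$. Furthermore, $\nu$ charges a point larger than $u$, so $\bar\nu$ charges a point larger than $\bar u$ by the choice of $u$. Thus, every state of $U$ has an increasing path to $A_\lambda$, and the actions $\bar\nu$ form a policy. Its outcome belongs to $P$ and is supported on $S_\lambda$, so it equals $\lambda$. The process realizes $P$, and $\mu_M(P)\le|V|\le N$.
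\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Take a trim $2$-process with $\mu_2(P)$ states that realizes $P$. Every action has the form $(e_v+e_{v'})/2$, possibly with $v=v'$. Consider the cone of positive semidefinite matrices $Y\in\R^{V\times V}$ such that $Y_{uu}=Y_{vv'}$ whenever $(e_v+e_{v'})/2$ is an action of $u$, and let $\ell_i(Y)=Y_{ii}$. The diagonal of such a matrix belongs to the cone \eqref{eq:cone}, so the computed function is at most $g_P$. With $\alpha$ as in the proof of Theorem~\ref{thm:main}~$i)$, the matrix with entries $g_P(x)\exp\bigl((\varphi_\alpha(u)+\varphi_\alpha(v))/2\bigr)$ is feasible and attains $g_P(x)$.

For the lower bound, run the proof of Theorem~\ref{thm:main}~$ii)$ with $M=2$ and $F=g_P$ on a hyperbolic formulation of degree $d$. The curve $\tilde s_\lambda$ does not depend on $\lambda$, so Proposition~\ref{pr:deformation} provides one set $W$, with $|W|\le d$, for all vertices. The policies built in Step 4 visit only $0$ and the states $\lceil u\rceil$, $u\in W$. These states include all the $\alpha_i$, since each $\alpha_i$ is reached by one of the policies. The restriction of the process to these states still realizes $P$, so $\mu_2(P)\le d+1$.
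\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
The polytope $P=\{p\}$ is standard. In a process with $\mu_M(P)$ states that realizes it, a policy has $m$ stopping states and hence at most $\mu_M(P)-m$ transient ones. Theorem~\ref{thm:skomra} gives $Q\le M^{\mu_M(P)-m}$, and we apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:affine}
Suppose that a program over a closed convex set $X$, with affine forms $\ell_i$, approximates $F\in\{g_P,G_P\}$. Since $F$ is homogeneous and continuous, the closed cone generated by $X\times\{1\}$, with the homogenized forms, approximates $F$ with the same constants. Its boundary is covered by one hyperplane and by the zero sets of the homogenized boundary polynomials of $X$. Hence, our lower bounds apply to nonhomogeneous programs with a loss of one in the dimension and in the degree.
\end{remark}

\begin{remark}
Theorem~\ref{thm:size} also applies to nonarchimedean semidefinite programs, without any genericity assumption. Consider a semidefinite formulation of size $d$ with coefficients in the field of real Puiseux series in $1/\tau$. Suppose that, for each positive $x$, the largest degree of a positive feasible value is $\min_{\lambda\in P}\ip\lambda{\deg x}$, where $P$ is standard. Then all feasible values are at most $\tau g_P(x)$, and one of them is at least $\tau^{-1}g_P(x)$. The existence of a formulation with a given size and number of variables that approximates $g_P$ is a first-order statement. By Tarski's principle it holds over $\R$, so $d\ge\mu_2(P)-1$.
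\end{remark}

\subsection{Assignments}\label{sec:assignment}
Let $H$ be a regular bipartite graph of positive degree with $n\ge2$ rows and $n$ columns, so that $B_H=B_n$ if $H$ is complete. The polytope $B_H$ contains the uniform distribution on the edges, and every matrix in its span has all row and column sums equal. It follows that $B_H$ is standard. By Birkhoff's theorem, its vertices are the uniform distributions on the perfect matchings $\pi$ of $H$. We keep the notation $k=\lceil n/(M+1)\rceil$.

\begin{lemma}\label{le:cover}
There is a family of at most $\mu_M(B_H)$ pairs $(I,J)$ of subsets of $[n]$, with $k\le|I|=|J|\le n-k$, such that every perfect matching $\pi$ of $H$ satisfies $\pi(I)=J$ for some pair in the family.
\end{lemma}
\begin{proof}
Take a trim $M$-process with $\mu_M(B_H)$ states that realizes $B_H$. For a policy that contains a state $u$, let $\lambda^u$ be the vector of absorption probabilities from $u$. Lemma~\ref{le:harmonic} gives $\ip\alpha{\lambda^u}=\varphi_\alpha(u)$ for all $\alpha\in L^\perp$. The indicator of a row or of a column, minus the constant $1/n$, belongs to $L^\perp$. Hence, the vectors $r(u),c(u)\in\R^n$ of row sums and column sums of $\lambda^u$ do not depend on the policy.

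We call $u$ \emph{balanced} if no value occurs in $r(u)$ more than $n-k$ times. In this case, some union $I(u)$ of level sets of $r(u)$ has size between $k$ and $n-k$. Indeed, either one level set has size at least $k$, or adding level sets one by one gives a size between $k$ and $2k-2\le n-k$. Let $J(u)$ be the set of columns $j$ such that $c(u)_j$ is one of the values taken by $r(u)$ on $I(u)$.

Fix $\pi$ and a policy whose outcome is uniform on $\pi$, restricted to the states that it reaches from $0$. For each of these states, $\lambda^u$ is supported on $\pi$, so $c(u)_{\pi(i)}=r(u)_i$ for all $i$. If $u$ is balanced, then this gives $\pi(I(u))=J(u)$. It is therefore enough to show that the policy has a balanced state.

Suppose that it does not. Then each $r(u)$ is equal to a constant $\theta(u)$ outside a set of at most $k-1$ rows. A transient state $u$ has at most $M$ successors, and $(M+1)(k-1)<n$. Hence, some row is exceptional neither for $u$ nor for any of its successors. In this row, the identity $r(u)=\sum_v\nu(v)r(v)$, where $\nu$ is the action of $u$, reads $\theta(u)=\nu\theta$. Thus $\theta(0)$ is an average of the values of $\theta$ at the stopping states. At such a state, $r(u)$ is a unit vector that is constant on at least $n-k+1\ge2$ rows, so $\theta(u)=0$. This contradicts $\theta(0)=1/n$.
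\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:assignment}]
A pair from Lemma~\ref{le:cover} accounts for $|I|!\,(n-|I|)!\le n!/\binom nk$ permutations, which gives the lower bound.

For the upper bound, split the rows into blocks $I_1,\dots,I_M$ of size $\lfloor n/(M+1)\rfloor$ and a remaining block $I_0$, whose size is at most $k+M$. Put $I_*=I_1\cup\dots\cup I_M$. The main states are the pairs $(I,J)$ with $|I|=|J|\ge1$ in which $I$ is $[n]$, $I_*$, an initial segment of a block, or a singleton. The initial state is $([n],[n])$. The pairs of singletons are the $n^2$ states at which the process can stop, and they have no actions.

At every other main state, an action splits $(I,J)$ into smaller pairs and moves to one of them with probability proportional to its size. The columns can be split in any way that matches the sizes. The rows are split as follows: $[n]$ into $I_0$ and $I_*$; the set $I_*$ into $I_1,\dots,I_M$; and an initial segment into its last row and the rest. The outcomes are exactly the uniform distributions on permutations.

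The actions of the states $(I_*,J)$ have denominator $M$. Every other action chooses between two states with probabilities $a/l$ and $1-a/l$, where $l\le n$. We replace it by a move to the position $a$ of a fair random walk on $\{0,\dots,l\}$ whose endpoints are these two states. This adds fewer than $n$ states per action. The number of main states and the number of replaced actions are both at most $n^{O(1)}\max_{j\le k+M}\binom nj\le n^{M+O(1)}\binom nk$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:assignment}]
Combine Theorems~\ref{thm:main}, \ref{thm:size}, and~\ref{thm:assignment} with the estimate $\binom n{\lceil n/3\rceil}=\Theta\bigl((3/2^{2/3})^n/\sqrt n\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Put $\varepsilon=1/(4M+4)$. Since $(j!)^{1/j}=j/\ee+o(j)$, we can choose $D_0\ge2$ so that $(j!)^{1/j}\le(j+\varepsilon D)/\ee$ whenever $D\ge D_0$ and $1\le j\le D$. By the theorem of Egorychev and Falikman \cite{egorychev,falikman}, the graph $H$ has at least $D^nn!/n^n\ge(D/\ee)^n$ perfect matchings.

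Let $(I,J)$ be a pair from Lemma~\ref{le:cover} and let $\theta=|I|/n$, so that $2\theta(1-\theta)\ge1/(M+1)=4\varepsilon$. A matching with $\pi(I)=J$ is contained in the subgraph $H'$ formed by the edges between $I$ and $J$ and the edges between their complements. By the expander mixing lemma \cite{hlw}, a set $X$ of rows and a set $Y$ of columns span at most $D|X||Y|/n+\varepsilon D\sqrt{|X||Y|}$ edges. Hence, $H'$ has at most
\[
Dn\bigl(\theta^2+(1-\theta)^2+\varepsilon\bigr)\le Dn(1-3\varepsilon)
\]
edges. Let $d_1,\dots,d_n$ be the degrees of its rows, which we may assume to be positive. By Br\`egman's inequality \cite{bregman} and the inequality of arithmetic and geometric means, the number of perfect matchings of $H'$ is at most
\[
\prod_{i=1}^n(d_i!)^{1/d_i}\le\prod_{i=1}^n\frac{d_i+\varepsilon D}{\ee}\le\Bigl(\frac D\ee\Bigr)^n(1-2\varepsilon)^n\,.
\]
Therefore, the family in Lemma~\ref{le:cover} has at least $(1-2\varepsilon)^{-n}\ge\exp\bigl(n/(2M+2)\bigr)$ pairs.
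\end{proof}

\begin{thebibliography}{99}

\bibitem{ags_games} X.~Allamigeon, S.~Gaubert, and M.~Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. \emph{J. Symbolic Comput.} 85 (2018).

\bibitem{ags_hn} X.~Allamigeon, S.~Gaubert, and M.~Skomra. The tropical analogue of the Helton--Nie conjecture is true. \emph{J. Symbolic Comput.} 91 (2019).

\bibitem{ags_trop} X.~Allamigeon, S.~Gaubert, and M.~Skomra. Tropical spectrahedra. \emph{Discrete Comput. Geom.} 63 (2020).

\bibitem{averkov} G.~Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3 (2019).

\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{brsvy} G.~Blekherman, F.~Rinc\'on, R.~Sinn, C.~Vinzant, and J.~Yu. Moments, sums of squares, and tropicalization. arXiv:2203.06291.

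\bibitem{bkt} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

\bibitem{branden} P.~Br\"and\'en. Discrete concavity and the half-plane property. \emph{SIAM J. Discrete Math.} 24 (2010).

\bibitem{bregman} L.~M.~Br\`egman. Some properties of nonnegative matrices and their permanents. \emph{Soviet Math. Dokl.} 14 (1973).

\bibitem{sage} V.~Chandrasekaran and P.~Shah. Relative entropy relaxations for signomial optimization. \emph{SIAM J. Optim.} 26 (2016).

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{egorychev} G.~P.~Egorychev. The solution of van der Waerden's problem for permanents. \emph{Adv. Math.} 42 (1981).

\bibitem{bounded_independence} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}. arXiv:2612.35578.

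\bibitem{falikman} D.~I.~Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. \emph{Math. Notes} 29 (1981).

\bibitem{fawzi_safey} H.~Fawzi and M.~Safey El Din. A lower bound on the positive semidefinite rank of convex bodies. arXiv:1705.06996.

\bibitem{fsp} H.~Fawzi, J.~Saunderson, and P.~A.~Parrilo. Semidefinite approximations of the matrix logarithm. \emph{Found. Comput. Math.} 19 (2019).

\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43 (2006).

\bibitem{jerrum_snir} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{J. ACM} 29 (1982).

\bibitem{knuth_yao} D.~E.~Knuth and A.~C.~Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.

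\bibitem{lrs} J.~R.~Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proceedings of STOC}, 2015.

\bibitem{lps} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica} 8 (1988).

\bibitem{magron_wang} V.~Magron and J.~Wang. SONC optimization and exact nonnegativity certificates via second-order cone programming. arXiv:2012.07903.

\bibitem{openai} OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{reznick} B.~Reznick. Forms derived from the arithmetic-geometric inequality. \emph{Math. Ann.} 283 (1989).

\bibitem{saunderson} J.~Saunderson. Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.} 30 (2020).

\bibitem{skomra} M.~Skomra. Optimal bounds for bit-sizes of stationary distributions in finite Markov chains. arXiv:2109.04976.

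\bibitem{wang} J.~Wang. Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. arXiv:2206.05924.

\end{thebibliography}

\end{document}
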